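# Sequential Gradient Replay for Accelerated Optimization with Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f_1+\dots+f_n$, where the convex, $L_i$-smooth function $f_i$ is held by worker $i$ alone and the workers straggle adversarially. The standard guarantees, whether one waits for stragglers or reuses their stale gradients, are governed by the slowest worker. We determine the optimal rate. If worker $i$ responds at least once in every $\tau_i$ rounds, the best error that a deterministic scheme can guarantee after $T$ rounds, on a domain of diameter $D$, is
$$\Theta\Big(\frac{D^2}{T^2}\sum_i L_i\tau_i^2\Big).$$
The slowdown caused by stragglers is therefore the root mean square of the delays. If the $L_i$ are equal and a changing set of at most $s$ workers straggles in bursts of length at most $B$, the optimal slowdown is $\Theta(1+B\sqrt{s/n})$. Our first scheme attains both rates without knowing the delays. It adapts the central idea of sequential gradient coding: a gradient may be completed late, and its missed parts are made up alongside fresh work. Our second scheme adds a rule for waiting. On every individual straggler pattern, its worst-case error is within a logarithmic factor of that of the best deterministic scheme designed for that pattern.

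## 1 Introduction

A master and $n$ workers wish to minimize $f=f_1+\dots+f_n$. As in federated learning, only worker $i$ can evaluate $f_i$. Let $L=\sum_iL_i$. If all workers respond in every round, the accelerated gradient method has the optimal error $O(LD^2/T^2)$ (Nesterov, 2004).

Now suppose that worker $i$ is only guaranteed to respond once in every $\tau_i$ rounds. The master can wait for everyone before each step, which gives error $O(\tau_{\max}^2LD^2/T^2)$. It can also continue with stale gradients, as incremental aggregated gradient (IAG) methods do, which gives $O(\tau_{\max}LD^2/T)$. In both bounds one slow worker sets the pace, however small its share of the objective. This leads to our question: *what is the optimal convergence rate under adversarial straggling, and can a method keep its acceleration while it runs ahead of slow workers?*

Our answer builds on Krishnan, Ebrahimi and Khisti (2023). They reduce the load of gradient coding by allowing the gradient started in round $t$ to be finished some rounds later. Failed pieces are reattempted, multiplexed with new ones. Their setting requires that nothing depend on a gradient until it is finished, so they interleave several models, and they do not study convergence rates. We apply late completion inside a single accelerated method, in which every step depends on the previous one.

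### 1.1 Summary of contributions

- The Multiplexed-Replay (MR) scheme (Sec. 3.2) has error $O(HD^2/T^2)$, where $H$ is a second moment of the realized straggler pattern. In particular, $H=O(\sum_iL_i\tau_i^2)$. The scheme replicates no data and uses one gradient per response.
- We prove a matching lower bound for every choice of the $L_i$ and $\tau_i$ (Theorem C.2). It shows that the costs of different time scales add up. Placing the usual hard function on one group of workers yields only the largest of these costs.
- The Wait-out MR (W-MR) scheme (Sec. 3.3) handles arbitrary patterns. We define an effective number of rounds $N_T$, computable online. For every pattern, the optimal error is $LD^2/N_T^2$ up to a logarithmic factor.

### 1.2 Related work

*Stale gradients.* IAG is due to Blatt et al. (2007). Gürbüzbalaban et al. (2017) analyze it and a momentum variant, and Feyzmahdavian and Johansson (2023) give sharper bounds. These rates are not accelerated and depend on the largest delay. Gu et al. (2021) give non-accelerated stochastic rates under arbitrary client unavailability. Lan and Zhou (2018) obtain acceleration when the responding worker is sampled at random. Arjevani et al. (2020) and Aviv et al. (2021) study delays when each reply is a gradient, or an unbiased estimate of one, of the whole objective.

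For workers holding different functions, the optimal stochastic time complexities of Tyurin and Richtárik (2023) contain the largest computation time. There, only the sum is assumed to be smooth. Accelerated gradient sliding (Lan and Ouyang, 2022) gives our rate for two fixed, known groups of workers. We know of no earlier matching bounds for general $\tau_i$ or for a changing set of stragglers.

*Coding.* Gradient coding (Tandon et al., 2017) tolerates $s$ stragglers by replicating data $s+1$ times. Approximate codes replicate less, but their guarantees under adversarial straggling have an error floor (Glasgow and Wootters, 2021). Su and Li (2026) also use time to reduce the work of gradient coding.

*Borrowed tools.* We derive acceleration from averaging and optimistic online learning, following Cutkosky (2019) and Joulani et al. (2020). Flaspohler et al. (2021) relate optimism to delay. A mixture of proximal terms at several lags appears in Zhang and Jaillet (2025), for a primal–dual method with fixed, known update rates. Our lower bounds use the chain function and rotation argument of Nemirovski and Yudin (1983) and Nesterov (2004). Dividing a chain among machines follows Arjevani and Shamir (2015).

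## 2 Optimization setting

Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$. The feasible set $X$ is closed and convex, has diameter at most $D$, and contains the starting point $x_0$. Let $x^*$ minimize $f$ on $X$. The *error* of $x\in X$ is $f(x)-f(x^*)$.

*Initialization:* The master knows $X$, the $L_i$ and the gradients $\nabla f_i(x_0)$. Some initial contact with every worker is unavoidable, since a silent worker could hold an arbitrary linear function.

*Rounds:* In each round $t=1,\dots,T$, each worker either responds or straggles. The record of who responds when is the *straggler pattern*. We regard every worker as responding in round $0$.

*Lazy replies:* In round $t$ the master publishes a point $x_t$. A responding worker returns its gradient at the point it took at its *previous* response, and then takes $x_t$. This is the usual asynchronous protocol.

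*Eager replies:* In round $t$ the master chooses one point for each responding worker, using all replies from earlier rounds. It receives the function value and gradient there in the same round.

**Remark 2.1.** Eager replies can simulate lazy ones. Our schemes use lazy replies and have no advance knowledge of the pattern. Our lower bounds allow eager replies and full advance knowledge.

### 2.1 Straggler models

*$(\tau_1,\dots,\tau_n)$-delay model:* Worker $i$ responds at least once in any $\tau_i$ consecutive rounds.

*$(s,B)$-burst model:* All $L_i$ equal $L/n$. At most $s$ workers straggle in any round, and none straggles for more than $B$ consecutive rounds. The patterns of the $(B,W,\lambda)$-bursty model of Krishnan et al. (2023), with $B<W$, are of this kind with $s=\lambda$.

*Arbitrary patterns:* For integers $0\le a<b$, let $W(a,b)$ be the sum of $L_i$ over workers with no response strictly between rounds $a$ and $b$. Thus $W(a,a+1)=L$. Put
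$$\Lambda(m)=\max_{0\le a\le T-m}W(a,a+m),\qquad H=\sum_{m\in\{1,2,4,\dots\}}m^2\Lambda(m),$$
with $\Lambda(m)=0$ for $m>T$. Note that $H\ge L$.

In the delay model, worker $i$ contributes to $\Lambda(m)$ only if $m\le\tau_i$. In the burst model, $\Lambda(m)\le sL/n$ for $m\ge2$, and $\Lambda(m)=0$ for $m>B+1$. Summing geometric series gives, respectively,
$$H\le\frac43\sum_iL_i\tau_i^2,\qquad H\le L\Big(1+\frac{4s}{3n}(B+1)^2\Big).\tag{1}$$

## 3 Sequential replay schemes

### 3.1 Preliminaries: jobs that finish late

The master computes auxiliary points $z_k\in X$ and publishes their weighted averages
$$x_k=\frac1{A_k}\sum_{j=1}^kj\,z_j,\qquad A_k=\frac{k(k+1)}2.\tag{2}$$
Without stragglers, one would steer $z_k$ using a prediction of $k\nabla f(x_k)$.

With stragglers, we define *job $k$* to be the vector $kG_k$, where
$$G_k=\sum_i\nabla f_i\big(x_{\mathrm{next}_i(k)}\big)$$
and $\mathrm{next}_i(k)$ is the first response of worker $i$ in or after round $k$. Appendix A shows that these vectors can replace the true gradients in the analysis. A single late gradient thus completes a worker's part of all the jobs that it missed. The worker never recomputes anything, and the master carries out the reattempts.

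### 3.2 Multiplexed-replay (MR) scheme

*Increments:* Let $e<e'<e''$ be three consecutive responses of worker $i$. At the end of round $e''$, the master learns
$$\Delta_\alpha=\nabla f_i(x_{e'})-\nabla f_i(x_e).$$
We call $\alpha$ an *increment*. Its *origin* is $e_\alpha=e$ and its *weight* is $L_\alpha=L_i$. Its *lag* $h_\alpha$ is the smallest power of two that is at least $e''-e$.

*Scheme outline:* The vector $\Delta_\alpha$ belongs to every job after round $e_\alpha$. The master leaves it out of the first $h_\alpha$ of them. It then replays these missed contributions one per round, each exactly $h_\alpha$ rounds late, on top of the current job. We call $\alpha$ *active* in round $k$ if
$$e_\alpha+h_\alpha<k\le e_\alpha+2h_\alpha.$$
Let $P_h(k)$ be the total weight of the increments of lag $h$ that are active in round $k$.

Replaying a contribution $h$ rounds late causes an error proportional to $z_k-z_{k-h}$. A proximal term centered at $z_{k-h}$ pays for this error.

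*Example:* Suppose a worker responds in rounds 5, 8 and 9. The resulting increment has origin 5 and lag 4, and is left out of rounds 6 to 9. In rounds 10 to 13 it is applied with coefficients $10+6$, $11+7$, $12+8$ and $13+9$. In each later round $k$ its coefficient is $k$.

> **Algorithm 1: the master's step in round $k$.** Set $z_j=x_0$ for $j\le0$. The index $h$ ranges over powers of two.
>
> 1. Form
> $$F_k=k\Big(\nabla f(x_0)+\sum_{\alpha:\ e_\alpha+h_\alpha<k}\Delta_\alpha\Big)+\sum_{\alpha\text{ active in round }k}(k-h_\alpha)\Delta_\alpha.$$
> 2. Set $\beta_h(k)=8h\max_{j\le k}P_h(j)+L\,\mathbf 1[h=1]$.
> 3. Compute
> $$z_k=\arg\min_{z\in X}\Big\{\langle F_k,z\rangle+\sum_h\frac{\beta_h(k)}2\|z-z_{k-h}\|^2\Big\}.$$
> 4. Publish the point $x_k$ given by (2).

Every increment used in round $k$ has $e''\le e_\alpha+h_\alpha<k$, so the master already knows it. Step 3 is one Euclidean projection onto $X$.

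**Proposition 3.1.** *For every straggler pattern and every $T\ge1$, the MR scheme satisfies*
$$f(x_T)-f(x^*)\le 4\cdot10^4\,\frac{HD^2}{T^2}.$$

The proof is in Appendix A. The bound holds pattern by pattern, so the stragglers may be chosen by an adversary who sees the functions and the iterates.

**Remark 3.1 (Strong convexity).** Suppose that $f$ is $\mu$-strongly convex, in the delay model with known parameters. If $\|x_0-x^*\|\le\rho$, run MR on the part of $X$ within distance $\rho$ of $x_0$. By Proposition 3.1, the distance to $x^*$ falls to at most $\rho/2$ within $O\big((\sum_iL_i\tau_i^2/\mu)^{1/2}\big)$ rounds. Collecting the gradients for a restart takes at most $2\tau_{\max}$ rounds. Distance $\delta$ is therefore reached in
$$O\Big(\Big(\tau_{\max}+\sqrt{\textstyle\sum_iL_i\tau_i^2/\mu}\Big)\log\frac D\delta\Big)$$
rounds.

### 3.3 Wait-out multiplexed-replay (W-MR) scheme

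If all workers stop once for a long time, $H$ becomes large, although the master could simply have paused. Krishnan et al. (2023) use waiting to make the observed pattern conform to their design model. We do the same, with the design model $\Lambda(m)\le L/m^2$ for all $m$.

*Clock:* Set $N_0=0$ and
$$N_t=\min_{0\le a<t}\Big\{N_a+\Big\lfloor\sqrt{L/W(a,t)}\Big\rfloor\Big\},\tag{3}$$
omitting terms with $W(a,t)=0$. The value $N_t$ depends only on the rounds before $t$.

The term $a=t-1$ equals $N_{t-1}+1$. Every other term is at least $N_{t-1}$, because $W(a,t)\le W(a,t-1)$. Hence $N_t-N_{t-1}\in\{0,1\}$, and $N_1=1$.

> **Algorithm 2: the master's action in round $t$.**
>
> 1. If $N_t>N_{t-1}$, execute Algorithm 1 with $k=N_t$. Otherwise keep the published point.
> 2. Treat all rounds with the same clock value as one round of Algorithm 1. Within these rounds, only the first response of each worker is used.

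**Proposition 3.2.** *Let $L_{\min}=\min_iL_i$. For every straggler pattern, the point published by W-MR in round $T$ has error at most*
$$4\cdot10^4\Big(1+\frac12\log_2\frac L{L_{\min}}\Big)\frac{LD^2}{N_T^2}.$$

The proof is in Appendix B.

**Remark 3.2 (Near-optimality).** By Theorem C.3, on any fixed pattern every deterministic scheme has worst-case error $\Omega(LD^2/N_T^2)$. For equal $L_i$, the error of W-MR is therefore within a factor $O(\log n)$ of optimal on all patterns simultaneously.

## 4 Comparison of schemes

**Corollary 4.1.** *Let $d\ge(n+2)T+2$. With either lazy or eager replies, the smallest worst-case error of a deterministic scheme is*

1. *$\Theta\big(\sum_iL_i\tau_i^2\cdot D^2/T^2\big)$ in the delay model, for $T\ge\tau_{\max}$;*
2. *$\Theta\big((1+sB^2/n)\,LD^2/T^2\big)$ in the burst model, for $T\ge B+1$.*

*The implied constants are absolute, and MR attains both rates.*

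*Proof.* The upper bounds follow from Proposition 3.1 and (1). The first lower bound is Theorem C.2. For the second, apply that theorem with $\tau_i=B+1$ for $s$ workers and $\tau_i=1$ for the rest. ∎

Table 1 gives the order of the slowdown, that is, the number of rounds needed for a small error $\varepsilon$ divided by $\sqrt{LD^2/\varepsilon}$.

| Stragglers ($L_i=L/n$) | Waiting for all | Two-group sliding | MR (optimal) |
|---|---|---|---|
| One worker has delay $\tau$ | $\tau$ | $1+\tau/\sqrt n$ | $1+\tau/\sqrt n$ |
| $\tau_i=\lceil\sqrt{n/i}\,\rceil$ | $\sqrt n$ | $n^{1/4}$ | $\sqrt{\log n}$ |
| $(s,B)$-burst model | $B+1$ | needs fixed groups | $1+B\sqrt{s/n}$ |

*Table 1: Slowdown caused by stragglers.*

In particular, when $sB^2=O(n)$, stragglers cost only a constant factor, with a single model and no replication.

**Remark 4.1 (Workers of unequal speed).** Suppose that worker $i$ needs an integer time $\tau_i$ to compute a gradient, and that the master can start it whenever it is idle. Keeping all workers busy gives lazy replies at the multiples of $\tau_i$.

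Conversely, a computation occupying $(a,a+\tau_i]$ contains a response round of worker $i$ in the pattern of Theorem C.2. It can be simulated by an eager query in that round. Part 1 of Corollary 4.1 therefore also gives the optimal error at time $T$ in this model.

## 5 Conclusion

Finishing gradients late, and replaying their missed parts alongside new ones, preserves acceleration under adversarial straggling. The resulting rates are optimal in the delay and burst models.

For an individual pattern, a logarithmic gap remains between our bounds. The lower bounds cover deterministic schemes with one gradient evaluation per response. We have not treated noisy gradients, optimized the constants or run experiments.

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Y. Arjevani, O. Shamir and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
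- R. Z. Aviv, I. Hakimi, A. Schuster and K. Y. Levy. Asynchronous distributed learning: adapting to gradient delays without prior knowledge. *ICML*, 2021.
- D. Blatt, A. O. Hero and H. Gauchman. A convergent incremental gradient method with a constant step size. *SIAM J. Optim.*, 2007.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. *JMLR*, 2023.
- G. Flaspohler et al. Online learning with optimism and delay. *ICML*, 2021.
- M. Glasgow and M. Wootters. Approximate gradient coding with optimal decoding. *IEEE J. Sel. Areas Inf. Theory*, 2021.
- X. Gu, K. Huang, J. Zhang and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.
- M. Gürbüzbalaban, A. Ozdaglar and P. A. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM J. Optim.*, 2017.
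- P. Joulani, A. Raj, A. György and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.
- M. N. Krishnan, M. R. Ebrahimi and A. Khisti. Sequential gradient coding for straggler mitigation. *ICLR*, 2023. arXiv:2211.13802.
- G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.
- G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM J. Optim.*, 2018.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
- X. Su and J. Li. Pipelined gradient coding. arXiv:2607.20739, 2026.
- R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis. Gradient coding: avoiding stragglers in distributed learning. *ICML*, 2017.
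- A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- J. Zhang and P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. Preprint, 2025.

## A Proof of Proposition 3.1

Fix $T$. For worker $i$, list its responses before round $T$ as $0=e_0<\dots<e_{r-1}$, and put $e_r=e_{r+1}=T$. For each $j=1,\dots,r$, form an increment from $(e_{j-1},e_j,e_{j+1})$ as in Sec. 3.2.

The increments with $e_{j+1}=T$ exist only in the analysis. They satisfy $e_\alpha+h_\alpha\ge T$, so they change neither $F_k$ nor $P_h(k)$ for $k\le T$. From now on, sums over $\alpha$ and the loads $P_h(k)$ refer to this family of increments. Put $P_h^*=\max_kP_h(k)$, where the maximum includes $k>T$.

With $\mathrm{next}_i$ capped at $T$, telescoping gives
$$G_k=\nabla f(x_0)+\sum_{\alpha:\ e_\alpha<k}\Delta_\alpha\qquad(1\le k\le T).\tag{4}$$
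Finally, put $z_k=x^*$ for $k>T$.

*Late gradients suffice.* Let $e=e_{j-1}$, $e'=e_j$ and $g=\nabla f_i(x_{e'})$, and let $\alpha$ be the corresponding increment. A convex $L_i$-smooth function satisfies
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac{\|\nabla f_i(y)-\nabla f_i(x)\|^2}{2L_i}$$
for all $x,y$ (Nesterov, 2004, Theorem 2.1.5). Hence
$$f_i(x_{e'})-f_i(x_e)\le\langle g,x_{e'}-x_e\rangle-\frac{\|\Delta_\alpha\|^2}{2L_i},\qquad f_i(x_{e'})-f_i(x^*)\le\langle g,x_{e'}-x^*\rangle.$$
Multiply these by $A_e$ and $A_{e'}-A_e$, respectively, and add them. Since $A_{e'}x_{e'}-A_ex_e=\sum_{k=e+1}^{e'}kz_k$, we obtain
$$A_{e'}\big(f_i(x_{e'})-f_i(x^*)\big)-A_e\big(f_i(x_e)-f_i(x^*)\big)\le\sum_{k=e+1}^{e'}k\langle g,z_k-x^*\rangle-\frac{A_e\|\Delta_\alpha\|^2}{2L_i}.$$
Summing over $j$ and $i$, with $A_0=0$, gives
$$A_T\big(f(x_T)-f(x^*)\big)\le\sum_{k=1}^T\langle kG_k,z_k-x^*\rangle-\sum_\alpha\frac{A_{e_\alpha}\|\Delta_\alpha\|^2}{2L_\alpha}.\tag{5}$$

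*Cost of replay.* Compare (4) with the definition of $F_k$. The only difference is that, for $e_\alpha<k\le e_\alpha+h_\alpha$, the term $k\Delta_\alpha$ moves from round $k$ to round $k+h_\alpha$. Rounds after $T$ contribute nothing, because there $z_k=x^*$. The right side of (5) therefore equals
$$\sum_{k=1}^T\langle F_k,z_k-x^*\rangle+\sum_\alpha\xi_\alpha,$$
where
$$\xi_\alpha=\langle\Delta_\alpha,v_\alpha\rangle-\frac{A_{e_\alpha}\|\Delta_\alpha\|^2}{2L_\alpha},\qquad v_\alpha=\sum_{k=e_\alpha+1}^{e_\alpha+h_\alpha}k\,(z_k-z_{k+h_\alpha}).$$

Write $e=e_\alpha$ and $h=h_\alpha$. There are two cases.

- Suppose $e\ge h$. Each coefficient $k$ in $v_\alpha$ is at most $2e$, and $A_e\ge e^2/2$. Young's inequality and Cauchy–Schwarz give
$$\xi_\alpha\le\frac{L_\alpha\|v_\alpha\|^2}{2A_e}\le4hL_\alpha\sum_{k:\ \alpha\text{ active in round }k}\|z_k-z_{k-h}\|^2.$$
- Suppose $e<h$. Then $\|\Delta_\alpha\|\le L_\alpha D$ and $\|v_\alpha\|\le2h^2D$, so $\xi_\alpha\le2h^2L_\alpha D^2$. All such increments of lag $h$ are active in round $2h$, so their total weight is at most $P_h^*$.

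For $k>T$, the difference $z_k-z_{k-h}$ vanishes unless $k\le T+h$. In the first case, these rounds contribute at most $4h^2P_h^*D^2$ for each $h$. Altogether,
$$\sum_\alpha\xi_\alpha\le\sum_h\sum_{k=1}^T4hP_h(k)\|z_k-z_{k-h}\|^2+6D^2\sum_hh^2P_h^*.\tag{6}$$

*Proximal terms.* The optimality condition for $z_k$ gives
$$\langle F_k,z_k-x^*\rangle\le\sum_h\frac{\beta_h(k)}2\Big(\|z_{k-h}-x^*\|^2-\|z_k-x^*\|^2-\|z_k-z_{k-h}\|^2\Big).$$
Fix $h$ and sum the first two terms over one residue class of $k$ modulo $h$. The weights $\beta_h(k)$ are nondecreasing in $k$, and the squared distances lie in $[0,D^2]$. Summation by parts bounds the result by $\beta_h(T)D^2/2$.

There are $h$ residue classes, and $\beta_h(k)/2\ge4hP_h(k)$. Hence
$$\sum_{k=1}^T\langle F_k,z_k-x^*\rangle\le\Big(\frac L2+4\sum_hh^2P_h^*\Big)D^2-\sum_h\sum_{k=1}^T4hP_h(k)\|z_k-z_{k-h}\|^2.\tag{7}$$
Adding (6) and (7) cancels the movement terms, and leaves
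$$A_T\big(f(x_T)-f(x^*)\big)\le\Big(\frac L2+10\sum_hh^2P_h^*\Big)D^2.\tag{8}$$

*Counting active increments.* An increment of lag $h$ that is active in round $k$ has its origin in $[k-2h,k-h-1]$. Each worker has at most $h$ such origins, so $P_h^*\le hL$. We use this bound for $h=1,2,4$.

Let $h=8m\ge8$. For an active increment, the interval $[e_{j-1},e_{j+1}]$ lies in $[k-2h,k-1]$ and has length greater than $4m$. One of its two gaps, $[e_{j-1},e_j]$ or $[e_j,e_{j+1}]$, has length greater than $2m$. That gap contains a cell $[am,(a+1)m]\subseteq[0,T]$ with $a$ an integer, and the worker has no response strictly inside this cell.

Charge the increment to the pair consisting of the cell and the worker. Such a pair determines the gap, and each gap belongs to at most two increments. Each cell is therefore charged weight at most $2\Lambda(m)$. At most 15 cells fit in $[k-2h,k-1]$, so $P_h^*\le30\Lambda(h/8)$. It follows that
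$$\sum_hh^2P_h^*\le73L+1920H\le1993H.$$
Substituting in (8), with $L\le H$ and $A_T\ge T^2/2$, proves the proposition. ∎

## B Proof of Proposition 3.2

W-MR executes $N_T$ steps of MR on the pattern obtained by merging rounds with equal clock values. We bound $H$ for this merged pattern.

Let $0\le a<a+m\le N_T$. Let $t'$ be the last round with clock value $a$, and let $t$ be the first round with clock value $a+m$. The rounds strictly between $t'$ and $t$ are exactly those with clock values strictly between $a$ and $a+m$. The workers that are silent in those merged rounds thus have total weight $W(t',t)$.

If this weight is nonzero, then (3) gives
$$m=N_t-N_{t'}\le\sqrt{L/W(t',t)}.$$
Hence $m^2\Lambda(m)\le L$ in the merged pattern.

A nonzero $\Lambda(m)$ is at least $L_{\min}$, which forces $m\le\sqrt{L/L_{\min}}$. So $H$ has at most $1+\frac12\log_2(L/L_{\min})$ nonzero terms, each at most $L$. Proposition 3.1 completes the proof. ∎

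## C Optimality of MR and near-optimality of W-MR

Throughout this appendix, $d\ge(n+2)T+2$, $x_0=0$, and $X$ is the ball of radius $D/2$ about the origin. Schemes are deterministic, use eager replies, and may depend on the whole pattern.

We index the coordinates of $\mathbb R^{K+1}$ by $0,\dots,K$, and write $V_j$ for the span of coordinates $0,\dots,j$. The following lemma is the standard rotation argument.

**Lemma C.1.** *Fix a pattern and let $K\le2T$. Let $\phi_i:\mathbb R^{K+1}\to[0,\infty)$ be convex and $L_i$-smooth, with a common zero of norm at most $D/2$. Suppose that coordinate subspaces $E_0\subseteq\dots\subseteq E_T$ satisfy:*

1. *$\nabla\phi_i(0)\in E_0$ for every $i$;*
2. *if worker $i$ responds in round $t$ and $y\in E_{t-1}$, then $\nabla\phi_i(y)\in E_t$.*

*Then every scheme has error at least $\inf_{y\in E_T}\sum_i\phi_i(y)$ on some instance.*

*Proof.* Take $f_i(x)=\phi_i(U^\top x)$, where $U$ has $K+1$ orthonormal columns that are chosen during the run. Choose the columns for $E_0$ arbitrarily. This determines the initial gradients.

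Suppose that the columns for $E_{t-1}$ and all replies before round $t$ have been fixed. The queries of round $t$ are then determined. Require all future columns to be orthogonal to these queries. Each query $x$ then has a known image $U^\top x\in E_{t-1}$. Now choose the columns for the new coordinates of $E_t$. By condition 2, this determines the replies $\phi_i(U^\top x)$ and $U\nabla\phi_i(U^\top x)$.

After round $T$, choose the remaining columns orthogonal also to the output $\hat x$. Each column must be orthogonal to at most $K+nT+1<d$ vectors, so all these choices are possible. Finally, $U^\top\hat x\in E_T$ and $\min_Xf=0$. ∎

**Theorem C.2.** *Let $T\ge\tau_{\max}$, and let $p_i$ be the largest power of 8 not exceeding $\tau_i$. Suppose that worker $i$ responds exactly at the multiples of $p_i$. Then every scheme has worst-case error at least*
$$2^{-19}\,\frac{D^2}{T^2}\sum_iL_i\tau_i^2.$$

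*Proof.* One group of workers will hold a chain. The slower groups will make the chain stiffer, using terms that reveal no coordinate ahead of it.

*Levels.* Worker $i$ has level $\ell$ if $p_i=8^\ell$. Let $r$ be the largest level, and put
$$c_\ell=64^\ell\sum_{i:\ p_i=8^\ell}L_i,\qquad C_\ell=\sum_{j\le\ell}c_j,\qquad C=C_r\ge2^{-6}\sum_iL_i\tau_i^2.$$
Let $b$ be the largest level with $c_b>0$ and $c_b\ge C_b/8$. It exists, because the lowest occupied level qualifies. By its maximality,
$$C_\ell\le\tfrac87C_{\ell-1}\qquad(b<\ell\le r).\tag{9}$$
Put $q=8^b$ and $m_\ell=8^{\ell-b}$. Let $K$ be the smallest multiple of $m_r$ that exceeds $T/q$. Since $qm_r\le T$, we have $K\le2T/q$. Let $\gamma=D/\sqrt{8K}$.

*Functions.* For $b\le\ell\le r$, divide $\{1,\dots,K\}$ into consecutive *level-$\ell$ blocks* of size $m_\ell$. Write $\bar y_J$ for the average of $y$ over a block $J$. For a worker $i$ of level $\ell$, define
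$$\phi_i(y)=\begin{cases}0,&\ell<b,\\[2pt] \dfrac{L_i}8\Big((y_0-\gamma)^2+\sum_{j=1}^K(y_j-y_{j-1})^2\Big),&\ell=b,\\[8pt] \dfrac{L_i}2\sum_{J\text{ of level }\ell}\ \sum_{j\in J}(y_j-\bar y_J)^2,&\ell>b.\end{cases}$$
In each case the quadratic part lies between $0$ and $L_i\|y\|^2/2$, so $\phi_i$ is convex and $L_i$-smooth. All these functions vanish at $(\gamma,\dots,\gamma)$, which has norm at most $D/2$.

Take $E_t=V_{\lfloor t/q\rfloor}$. Condition 1 of Lemma C.1 is immediate. A worker of level $b$ responds only when $q$ divides $t$, and its gradient maps $V_{t/q-1}$ into $V_{t/q}$. A worker of level $\ell>b$ responds only when $t/q$ is the end of a level-$\ell$ block, so its gradient maps $V_{t/q}$ into itself. Thus condition 2 holds.

*Cost of a block.* Fix $y$. For a level-$\ell$ block $J=\{a+1,\dots,a+m_\ell\}$, let $\omega(J)$ be the maximum minus the minimum of $y_a,\dots,y_{a+m_\ell}$. Let $Q(J)$ be the part of $\sum_i\phi_i(y)$ consisting of the chain terms with $j\in J$ and the terms of all blocks of levels $b+1,\dots,\ell$ contained in $J$. We claim that
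$$Q(J)\ge\frac{C_\ell}{128q^2}\cdot\frac{\omega(J)^2}{m_\ell}.\tag{10}$$

For $\ell=b$, we have $Q(J)=c_b\,\omega(J)^2/(8q^2)$, and the claim follows from $c_b\ge C_b/8$.

Let $\ell>b$. Write $m=m_\ell$ and $\omega=\omega(J)$, and assume $\omega>0$. Let $\omega_1,\dots,\omega_8$ be the oscillations of the eight sub-blocks of $J$. The index ranges defining consecutive oscillations share an endpoint, so $\sum_j\omega_j\ge\omega$. By induction, the sub-blocks contribute at least
$$\frac{C_{\ell-1}}{128q^2m}\cdot8\sum_j\omega_j^2.$$

- Suppose some $\omega_j$ exceeds $\omega/4$. Then $\sum_j\omega_j^2\ge\big(\frac1{16}+\frac17\cdot\frac9{16}\big)\omega^2=\omega^2/7$, and (10) follows from (9).
- Suppose all $\omega_j\le\omega/4$. Then $y$ stays within $\omega/4$ of its maximum on one sub-block, and within $\omega/4$ of its minimum on another. Pair the $m/8$ coordinates of the first with those of the second. Each pair differs by at least $\omega/2$, so $\sum_{j\in J}(y_j-\bar y_J)^2\ge m\omega^2/64$. The level-$\ell$ workers have total weight $c_\ell/(qm)^2$, and hence contribute at least $c_\ell\omega^2/(128q^2m)$. Together with $8\sum_j\omega_j^2\ge\omega^2$, this gives (10).

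*Total cost.* Let $y\in E_T$, so that $y_K=0$. The oscillations of the $K/m_r$ blocks of level $r$ add up to at least $|y_0|$. By (10) and Cauchy–Schwarz, these blocks contribute at least $Cy_0^2/(128q^2K)$.

By (9), $C\le m_rC_b\le8Kc_b$. The remaining term, $c_b(y_0-\gamma)^2/(8q^2)$, is therefore at least $C(y_0-\gamma)^2/(64q^2K)$. Consequently,
$$\sum_i\phi_i(y)\ge\frac{C\gamma^2}{256q^2K}=\frac{CD^2}{2^{11}q^2K^2}\ge\frac{CD^2}{2^{13}T^2}.$$
Lemma C.1 and $C\ge2^{-6}\sum_iL_i\tau_i^2$ complete the proof. ∎

**Theorem C.3.** *For every straggler pattern and every $T\ge1$, every scheme has worst-case error at least $LD^2/(1152N_T^2)$.*

*Proof.* Trace the minima in (3) backwards from $T+1$. This gives rounds $0=t_0<\dots<t_K=T+1$ such that
$$\sum_{k=1}^Kh_k=N_{T+1},\qquad\text{where } h_k=\big\lfloor\sqrt{L/W_k}\big\rfloor\ge1\text{ and }W_k=W(t_{k-1},t_k).$$
Let $S_k$ be the set of workers counted in $W_k$. Let $S_0$ contain all workers, and put $W_0=L$, $h_0=1$ and $h_{K+1}=0$. Then $W_k\ge L/(4h_k^2)$ for $0\le k\le K$, and
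$$M:=\sum_{k=0}^Kh_k\le N_T+2\le3N_T.$$

For $y\in\mathbb R^{K+1}$, set $w_k=y_k/\sqrt{h_k+h_{k+1}}$ and $w_{-1}=\gamma:=D/\sqrt{8M}$. Define
$$\phi_i(y)=\frac{L_i}4\sum_{k:\ i\in S_k}h_k(w_k-w_{k-1})^2.$$
Its quadratic part is at most $\frac{L_i}2\sum_k(h_k+h_{k+1})w_k^2=\frac{L_i}2\|y\|^2$, so $\phi_i$ is convex and $L_i$-smooth. All the $\phi_i$ vanish when every $w_k$ equals $\gamma$. At that point, $\|y\|^2\le2M\gamma^2=D^2/4$.

Take $E_t=V_k$ for $t_k\le t<t_{k+1}$. The initial gradients lie in $V_0$. For $t_{k-1}<t\le t_k$, we have $E_{t-1}=V_{k-1}$. On this subspace only the $k$th term can have a gradient outside $V_{k-1}$, and that gradient lies in $V_k$. The workers holding this term do not respond strictly between $t_{k-1}$ and $t_k$. Lemma C.1 therefore applies.

If $y\in E_T=V_{K-1}$, then $w_K=0$. By Cauchy–Schwarz,
$$\sum_i\phi_i(y)\ge\frac L{16}\sum_{k=0}^K\frac{(w_k-w_{k-1})^2}{h_k}\ge\frac{L\gamma^2}{16M}=\frac{LD^2}{128M^2}\ge\frac{LD^2}{1152N_T^2}.\qquad∎$$
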